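# A Short Proof of Convergence for the InferX Sampler under Irreducibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of proving that a Markov chain sampler computes the meaning of a probabilistic program. Hur, Nori, Rajamani and Samuel designed the sampler InferX for programs with loops, conditioning and repeated assignments. Their main theorem says that its sample averages converge to the denotational semantics.

We give a short proof of this theorem that quotes no convergence theorem for Markov chains and no ergodic theorem. One structural induction yields both the density of the program and the density of the proposals, and one inequality for partial sums yields almost sure convergence.

As in the original, runs must terminate almost surely and the observations must have positive probability. We also need a weak form of irreducibility, which the original leaves unstated and without which its statement is false. This condition is necessary as well as sufficient for the sampler to recover the distribution over runs. It holds whenever the proposals cover the supports of the program's distributions.

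## 1 Introduction

A probabilistic program describes a distribution by drawing random values and discarding the runs that contradict its observations. Many tools estimate this distribution by Metropolis-Hastings (MH) sampling, in which each run is obtained by perturbing an earlier one. Two runs may take different paths and make different numbers of draws, so the correctness of such a tool needs proof.

Hur et al. [9] treat this problem for an imperative language. Their sampler InferX pairs the $j$th draw of a variable with the $j$th draw of that variable in the last accepted run. Their proof introduces an operational semantics, relates it to the denotational semantics through a chain of lemmas, and checks that InferX computes the MH acceptance ratio. Convergence is then left to the general theory of MH chains.

In this paper, we replace the chain of lemmas by the single identity

$$I\circ R_S=[\![S]\!]\circ I .$$

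Here $R_S$ replays the statement $S$ on a given supply of values, and $I$ integrates over the supply. The identity allows part of the supply to remain unused, so it is plainly preserved by sequential composition. It applies to the sampler's interpreter as well as to the program. We then replace the general theory by a direct argument of three paragraphs.

The result (Theorem 4.1) covers the whole language, arbitrary proposal densities, the sampler's actual initialization, and all integrable functions of the return value. It assumes almost sure termination, observations of positive probability, and the irreducibility conditions (C1) and (C2) of Section 4. The proof is in Appendices A and B. It uses only Tonelli's theorem, monotone and dominated convergence, and the Markov property at fixed times.

## 2 Overview

We illustrate replay with one example and the need for irreducibility with another. We then outline the proof.

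**Example 1 (leftovers).** Consider the statement

```
x ~ Gaussian(0, 1);
while (x > 0) do x ~ Gaussian(x - 1, 1);
```

and take the draws of `x` from the list $[0.4,-0.3,7]$. The first line consumes $0.4$ and hands $[-0.3,7]$ to the loop. The loop consumes $-0.3$ and leaves $[7]$.

The semantics of [9] relates a statement to exactly the values it consumes. To integrate over a sequential composition, one must then split each list at a point that depends on its contents. If the leftover is simply handed on, we only ever remove the head of a list.

**Example 2 (gaps).** Consider the program

```
x ~ Uniform(0, 3);
observe(x < 1 || x > 2);
return x;
```

Let the first value be drawn from Uniform(0, 3). Let later values be proposed uniformly within distance $1/4$ of the stored one. Nothing in [9] excludes this choice.

If the first value lies in $(0,1)$, the sampler never reports a value above 2, although such values have probability $1/2$ under the program. If it lies in $(5/4,7/4)$, it is stored despite violating the observation, because InferX always accepts its first run. Every later proposal is then rejected. Conditions (C2) and (C1), respectively, exclude these two failures.

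**Proof outline.** There are three steps.

1. Integration commutes with replay (Lemma A.1). So the program has a density $p$ over runs, and the interpreter has a proposal density $q$.
2. Started from $p$, accepted moves have the symmetric density $\min\{p(s)q(s,t),\,p(t)q(t,s)\}$. So the sampler preserves $p$ (Lemma B.1).
3. Under (C2), the partial sums of a function with negative mean are bounded above along the stationary chain. This gives the law of large numbers (Lemma B.2), and (C1) transfers it to the actual start.

## 3 Probabilistic Programs

We use the language Prob of [9]. A program has the form $P=S\ \mathtt{return}\ (E_1,\dots,E_m)$ with $m\ge1$, and has a finite set $\Gamma$ of variables. Values lie in $\mathrm{Val}=\mathbb Z\uplus\mathbb R$, which carries counting measure on $\mathbb Z$ and Lebesgue measure on $\mathbb R$. Distributions are given by probability densities on Val. Expressions are measurable, and densities are jointly measurable in their parameters and argument.

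**Denotational semantics.** For a state $\sigma$ and a measurable function $f$ from states to $[0,\infty]$, with $0\cdot\infty=0$,

$$
\begin{aligned}
[\![\mathtt{skip}]\!]f(\sigma)&=f(\sigma)\\
[\![x=E]\!]f(\sigma)&=f(\sigma[x\leftarrow\sigma(E)])\\
[\![x\sim\mathrm{Dist}(\bar\theta)]\!]f(\sigma)&=\textstyle\int \mathrm{Dist}(\sigma(\bar\theta))(v)\,f(\sigma[x\leftarrow v])\,dv\\
[\![\mathtt{observe}(\varphi)]\!]f(\sigma)&=f(\sigma)\text{ if }\sigma(\varphi),\text{ and }0\text{ otherwise}\\
[\![S_1;S_2]\!]f&=[\![S_1]\!]([\![S_2]\!]f)\\
[\![\mathtt{if}\ E\ \mathtt{then}\ S_1\ \mathtt{else}\ S_2]\!]f(\sigma)&=[\![S_1]\!]f(\sigma)\text{ if }\sigma(E),\text{ and }[\![S_2]\!]f(\sigma)\text{ otherwise}\\
[\![\mathtt{while}\ E\ \mathtt{do}\ S]\!]f&=\sup_n\,[\![W_n]\!]f .
\end{aligned}\tag{1}
$$

Here $W_0=\mathtt{observe}(\mathtt{false})$ and $W_{n+1}=\mathtt{if}\ E\ \mathtt{then}\ (S;W_n)\ \mathtt{else}\ \mathtt{skip}$.

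Let $\bot$ be the initial state and put $Z=[\![S]\!]1(\bot)\le1$. The meaning of $P$ is defined when $Z>0$, and is

$$[\![P]\!](f)=Z^{-1}\,[\![S]\!]\big(\lambda\sigma.\,f(\sigma(E_1),\dots,\sigma(E_m))\big)(\bot).$$

It extends by linearity to real $f$ with $[\![P]\!](|f|)<\infty$.

**Samples.** A *sample* $t$ assigns a finite list $t(x)$ of values to each $x\in\Gamma$. The set $\mathbb S$ of samples is a countable disjoint union of finite powers of Val, one for each choice of list lengths. We write $dt$ for the sum of the product measures. The empty sample $\varepsilon$ has mass 1.

**Replay.** To *replay* a statement from $(\sigma,t)$, execute it deterministically from $\sigma$, starting with weight 1. At $x\sim\mathrm{Dist}(\bar\theta)$, remove the head $v$ of the list for $x$, multiply the weight by the density of $v$ under this distribution, and assign $v$ to $x$. The replay blocks if that list is empty or an observation fails. If it neither blocks nor diverges, it ends with a weight, a state and a leftover sample. It is *exact* if it ends with leftover $\varepsilon$.

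For the body $S$ of $P$, let $p(t)$ be the weight of the replay from $(\bot,t)$ if that replay is exact, and 0 otherwise. The samples in $V=\{t:p(t)>0\}$ are called *valid*. Corollary A.2 shows that

$$\pi(dt)=Z^{-1}p(t)\,dt$$

is a probability distribution.

## 4 Algorithm

We recall InferX from [9]. It uses two families of proposal densities, $\mathrm{Prop}(\Delta)$ and $\mathrm{Prop}(\Delta,u)$, where $\Delta$ is a distribution and $u$ is a previous value. For each variable, it stores the list of pairs (value, distribution) from the last accepted run. These lists are initially empty. InferX$(P,\kappa)$ repeats the following steps $\kappa$ times.

1. Set $\sigma=\bot$ and $\beta=1$. Copy the stored lists into $\Theta_{\rm pre}$, and let $\Theta$ be empty.
2. Run $S$ with the interpreter Eval, which differs from ordinary execution in two ways. First, a failed observation sets $\beta=0$, and execution continues. Second, at $x\sim\mathrm{Dist}(\bar\theta)$ it puts $\Delta=\mathrm{Dist}(\sigma(\bar\theta))$ and proceeds as follows.
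   - If $\Theta_{\rm pre}(x)$ is empty, draw $v$ from $\mathrm{Prop}(\Delta)$ and multiply $\beta$ by $\Delta(v)/\mathrm{Prop}(\Delta)(v)$.
   - Otherwise remove its head $(u,\Delta')$, draw $v$ from $\mathrm{Prop}(\Delta,u)$, and multiply $\beta$ by
   $$\frac{\Delta(v)}{\mathrm{Prop}(\Delta,u)(v)}\cdot\frac{\mathrm{Prop}(\Delta',v)(u)}{\Delta'(u)} .$$

   In both cases, assign $v$ to $x$ and append $(v,\Delta)$ to $\Theta(x)$.
3. For every pair $(u,\Delta')$ still in $\Theta_{\rm pre}$, multiply $\beta$ by $\mathrm{Prop}(\Delta')(u)/\Delta'(u)$.
4. Accept the run with probability $\min\{1,\beta\}$, or with certainty if it is the first. On acceptance, store $\Theta$. Output the return value of the last accepted run.

The case $\Delta'(u)=0$ is left undefined in [9]. It can arise only from the first run, and has probability zero for the choice $\mathrm{Prop}(\Delta)=\Delta$ implemented there. In this case we accept exactly when the new sample is valid. Only Proposition 4.2(a) depends on this convention.

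Following [9], we assume that the runs made by the sampler terminate almost surely. So that an iteration is defined from every stored sample, we count a divergent run as rejected.

Let $X_n$ be the sample stored after iteration $n$, and let $\mathrm{ret}(X_n)$ be its return value. The irreducibility conditions are as follows.

- **(C1)** Almost surely, some $X_n$ is valid.
- **(C2)** Whenever $0<\pi(B)<1$, an iteration whose stored sample has law $\pi$ moves from $B$ to its complement with positive probability.

**Theorem 4.1.** *Let $P$ be a program with $Z>0$ on which the runs of InferX terminate almost surely, and assume (C1) and (C2). For every measurable $f:\mathbb R^m\to\mathbb R$ with $[\![P]\!](|f|)<\infty$,*

$$\frac1\kappa\sum_{n=1}^{\kappa}f(\mathrm{ret}(X_n))\longrightarrow[\![P]\!](f)\qquad\text{almost surely as }\kappa\to\infty .$$

*More generally, the averages of $g(X_n)$ converge almost surely to $\int g\,d\pi$ for every $\pi$-integrable $g:\mathbb S\to\mathbb R$.*

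The semantics in [9] takes $f$ with values in $[0,1]$. For such $f$, convergence in mean follows by dominated convergence.

The next statement explains the two conditions. It is not used in the proof of the theorem.

**Proposition 4.2.** *Assume $Z>0$ and almost sure termination.*

*(a) Conditions (C1) and (C2) follow from irreducibility in the usual sense: from every stored sample, every set of positive $\pi$-measure is reached with positive probability. This holds, whatever the program, if $\mathrm{Prop}(\Delta)$ and all $\mathrm{Prop}(\Delta,u)$ are positive wherever $\Delta$ is.*

*(b) If the last assertion of Theorem 4.1 holds for all indicator functions $g$, then (C1) and (C2) hold.*

Thus the theorem covers every case in which the sampler recovers the distribution over runs. A particular return expression, such as a constant, may of course be estimated correctly in other cases too.

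## 5 Evaluation

We compare the two proofs task by task.

| Task | Proof in [9] | This proof |
|---|---|---|
| The density of runs represents $[\![P]\!]$ | Four lemmas, a corollary and a theorem, with seven inductions | Lemma A.1 and its corollary, with one induction |
| The density of the proposals | Stated without proof | The same corollary |
| The acceptance ratio | Three products, split by list length | One factor per old or new value |
| Convergence of averages | Left to general MH theory | Lemma B.2, proved in full |
| An invalid first run | Not discussed | End of Appendix B |

The convergence step of [9] can be completed from the literature, through Harris recurrence [14] or through Birkhoff's ergodic theorem [1, 6]. Either route imports a substantial theorem. The Birkhoff route must also show that the limit, a conditional expectation on the invariant $\sigma$-field, is constant.

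Lemma B.2 considers just one event, that the partial sums are unbounded above. It needs only that this event is independent of the starting point, which follows by expanding a square. No aperiodicity, small sets, martingale convergence or invariant $\sigma$-field is involved.

## 6 Related work

The language, the algorithm, the sample space and the formula for the acceptance ratio are due to Hur et al. [9]. The closest later work is that of Borgström et al. [3], who prove convergence of a similar sampler for a $\lambda$-calculus. They relate several operational semantics, verify irreducibility and aperiodicity, and apply a theorem of Tierney [14]. They already note that their convergence proof goes beyond [9].

Viewing a program as a deterministic consumer of random values, and tracking the unused ones, goes back to Kozen [11], who works with infinite streams. The small-step semantics of [3] also carries the unused part of a trace. Szymczak and Katoen [13] prove that trace and expectation semantics agree for a while-language with conditioning. Ścibior et al. [12] validate inference algorithms using meaning maps that respect sequencing. Lemma A.1 is a version of these ideas for finite lists indexed by variables, stated so that it covers the interpreter too.

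The devices in Appendix B are classical. The symmetry in Lemma B.1 is that of Hastings [8]. The link between invariant events and harmonic functions goes back to Blackwell [2]. The computation with maxima is Garsia's [7], in the form used by Katok and Hasselblatt [10] to prove Birkhoff's theorem. Curien [4] and Fitzsimmons [5] likewise derive the strong law from one-sided boundedness of partial sums. Using the density of accepted moves to remove exceptional starting points is an idea found in [14].

Asmussen and Glynn [1] and Forré [6] give direct treatments of MCMC convergence, both of which quote the ergodic theorem. Our contribution is to arrange the ideas above into a short and complete proof for InferX.

## 7 Summary

We have proved that the averages computed by InferX converge to the denotational semantics, given almost sure termination, $Z>0$, (C1) and (C2). The last two conditions are exactly what is needed to recover the distribution over runs. Keeping the leftover sample reduces the semantic work to one induction, and studying a single event reduces the probabilistic work to two short computations.

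## References

1. S. Asmussen and P. W. Glynn. A new proof of convergence of MCMC via the ergodic theorem. *Statistics and Probability Letters*, 81:1482–1485, 2011.
2. D. Blackwell. On transient Markov processes with a countable number of states and stationary transition probabilities. *Annals of Mathematical Statistics*, 26:654–658, 1955.
3. J. Borgström, U. Dal Lago, A. D. Gordon, and M. Szymczak. A lambda-calculus foundation for universal probabilistic programming. In *ICFP*, 2016. arXiv:1512.08990.
4. N. Curien. Yet another proof of the strong law of large numbers. Preprint, 2021.
5. P. J. Fitzsimmons. On a proof of the strong law of large numbers. arXiv:2111.05766, 2021.
6. P. Forré. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353, 2026.
7. A. M. Garsia. A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, 14:381–382, 1965.
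8. W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 57(1):97–109, 1970.
9. C.-K. Hur, A. V. Nori, S. K. Rajamani, and S. Samuel. A provably correct sampler for probabilistic programs. In *FSTTCS*, 2015.
10. A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*, Section 4.1. Cambridge University Press, 1995.
11. D. Kozen. Semantics of probabilistic programs. *Journal of Computer and System Sciences*, 22:328–350, 1981.
12. A. Ścibior et al. Denotational validation of higher-order Bayesian inference. In *POPL*, 2018.
13. M. Szymczak and J.-P. Katoen. Weakest preexpectation semantics for Bayesian inference. arXiv:2005.09013, 2020.
14. L. Tierney. Markov chains for exploring posterior distributions. *Annals of Statistics*, 22(4):1701–1728, 1994.

## A Correctness of Replay

To cover Eval, we let states range over any measurable space. An assignment may apply any measurable map $a(\sigma)$. A draw for $x\in\Gamma$ may use any measurable density $d(\sigma,v)$ and any measurable update $a(\sigma,v)$. Equations (1) and the definition of replay carry over unchanged.

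A statement has countably many finite execution paths, and along each one a replay performs finitely many measurable tests and updates. So everything a replay computes is a measurable function of its input.

For measurable $F(\sigma,t)\in[0,\infty]$, define

$$
IF(\sigma)=\int_{\mathbb S}F(\sigma,t)\,dt,\qquad R_SF(\sigma,t)=w\,F(\sigma',t'),
$$

where the replay of $S$ from $(\sigma,t)$ ends with weight $w$, state $\sigma'$ and leftover $t'$. If it blocks or diverges, put $R_SF(\sigma,t)=0$.

**Lemma A.1.** *For every statement $S$, we have $I\,R_S=[\![S]\!]\,I$.*

**Proof.** We use induction on $S$.

- *Skip, assignment, observation.* These leave $t$ and the weight alone. Applied to $F$ at $\sigma$, both sides give $IF(\sigma)$, $IF(a(\sigma))$ and $\mathbf 1[\sigma(\varphi)]\,IF(\sigma)$, respectively.

- *A draw for $x$.* The replay blocks unless $t(x)$ is nonempty. Removing the head of $t(x)$ is a bijection from such samples onto $\mathrm{Val}\times\mathbb S$. It only regroups coordinates, so it preserves measure. By Tonelli's theorem,
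$$IR_SF(\sigma)=\int d(\sigma,v)\int F(a(\sigma,v),t')\,dt'\,dv=[\![S]\!](IF)(\sigma).$$

- *Sequence.* The replay of $S_2$ starts from the state and leftover of $S_1$, and weights multiply. So $R_{S_1;S_2}=R_{S_1}R_{S_2}$, and
$$I\,R_{S_1}R_{S_2}=[\![S_1]\!]\,I\,R_{S_2}=[\![S_1]\!]\,[\![S_2]\!]\,I .$$

- *Conditional.* The branch depends on $\sigma$ and not on $t$. Apply the hypothesis for that branch.

- *Loop.* By the hypothesis for the body and the preceding cases, every unrolling $W_n$ satisfies the identity. The replay of $W_n$ agrees with that of the loop if the latter ends after fewer than $n$ iterations. Otherwise it blocks or diverges. Hence $R_{W_n}F\uparrow R_SF$ pointwise, and monotone convergence gives
$$IR_SF=\sup_n IR_{W_n}F=\sup_n[\![W_n]\!]IF=[\![S]\!]IF.\qquad\square$$

**Corollary A.2.** *Fix $S$ and $\sigma$. When the replay from $(\sigma,t)$ is exact, let $w_t$ and $\sigma_t$ be its weight and final state. For measurable $f\ge0$,*

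$$[\![S]\!]f(\sigma)=\int_{\text{exact }t}w_t\,f(\sigma_t)\,dt .$$

*In particular, for a program $P$ with $Z>0$, we have $\int p(t)\,dt=Z$ and $[\![P]\!](f)=\int f(\mathrm{ret}(t))\,\pi(dt)$.*

**Proof.** Apply Lemma A.1 to $F(\sigma,t)=f(\sigma)\mathbf 1[t=\varepsilon]$, for which $IF=f$. $\square$

## B Proof of Theorem 4.1

**Lemma B.1.** *Assume $Z>0$ and almost sure termination. Then $(X_n)$ is a Markov chain whose transition kernel preserves $\pi$ and never leaves $V$. Moreover, $\Pr(X_n\in N)=0$ for every $n$ and every $dt$-null set $N$.*

**Proof.** Let $T$ be the set of samples whose replay from $\bot$ is exact when observations are skipped. Write $i\in t$ if $i=(x,j)$ and $t(x)$ has a $j$th entry, and call that entry $t_i$. For $t\in T$, let $\Delta^t_i$ be the distribution at the draw that consumes $t_i$, and put $w(t)=\prod_{i\in t}\Delta^t_i(t_i)$. Then $p(t)=w(t)$ if all observations hold, and $p(t)=0$ otherwise. We read $\mathrm{Prop}(\Delta,s_i)$ as $\mathrm{Prop}(\Delta)$ when $i\notin s$.

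Running $S$ with Eval is itself a statement in the sense of Appendix A, over states $(\sigma,\beta,\Theta_{\rm pre},\Theta)$. Its draws use the proposal densities, its observations are assignments to $\beta$, and the law of its result is given by (1).

The replay of this statement on $t$ changes $\sigma$ just as the replay of $S$ with observations skipped does. So it is exact precisely for $t\in T$, and it ends with $\Theta$ holding the pairs $(t_i,\Delta^t_i)$. These pairs depend on $t$ alone. Thus the stored sample determines the stored lists, and $(X_n)$ is a Markov chain.

By Corollary A.2, when $s$ is stored (with $s=\varepsilon$ in the first iteration), the proposed sample has density

$$q(s,t)=\prod_{i\in t}\mathrm{Prop}(\Delta^t_i,s_i)(t_i)\quad\text{for }t\in T,$$

and 0 elsewhere. Each $X_n$ is one of the first $n$ proposals, so it almost surely avoids any given null set.

Steps 2 and 3 of the algorithm contribute one factor to $\beta$ for each new value and one for each old value. For $w(s)>0$ and $q(s,t)>0$, this gives

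$$
\beta=\mathbf 1[\text{observations hold}]\prod_{i\in t}\frac{\Delta^t_i(t_i)}{\mathrm{Prop}(\Delta^t_i,s_i)(t_i)}\prod_{i\in s}\frac{\mathrm{Prop}(\Delta^s_i,t_i)(s_i)}{\Delta^s_i(s_i)}
=\frac{p(t)}{q(s,t)}\cdot\frac{q(t,s)}{w(s)} .\tag{2}
$$

For $s\in V$ we have $w(s)=p(s)$, and (2) shows that only valid samples are accepted. If $s$ has law $\pi$, accepted moves $(s,t)$ therefore have density

$$Z^{-1}p(s)\,q(s,t)\min\{1,\beta\}=Z^{-1}\min\{p(s)q(s,t),\ p(t)q(t,s)\}$$

on $V\times V$. This is symmetric, so each set is entered and left with equal probability. Hence $\pi$ is preserved. $\square$

Below, $\pi(g)$ denotes $\int g\,d\pi$.

**Lemma B.2.** *Let a Markov kernel $K$ preserve a probability distribution $\pi$, and let $Y_0,Y_1,\dots$ be its chain with $Y_0\sim\pi$. Suppose that $\Pr(Y_0\in B,\ Y_1\notin B)>0$ whenever $0<\pi(B)<1$. Then $\frac1n\sum_{j<n}g(Y_j)\to\pi(g)$ almost surely, for every real $\pi$-integrable $g$.*

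**Proof.** Put $G_n=\sum_{j<n}g(Y_j)$ and $A=\{\sup_nG_n=\infty\}$. It suffices to show that $\pi(g)<0$ implies $\Pr(A)=0$. Indeed, applying this to $\pm(g-\pi(g))-\delta$ gives $\limsup_n|G_n/n-\pi(g)|\le\delta$ almost surely, for each rational $\delta>0$.

Let $h(s)$ be the probability of $A$ for the chain started at $s$. Deleting $Y_0$ from the sequence does not affect $A$, so $h=Kh$ by the Markov property. Therefore

$$\mathbb E\big[(h(Y_1)-h(Y_0))^2\big]=2\pi(h^2)-2\pi(h\cdot Kh)=0 .$$

So the first step almost surely does not leave $\{h\le c\}$, and by hypothesis this set has measure 0 or 1 for every $c$. Hence $h$ is $\pi$-almost everywhere constant, with value $\Pr(A)$.

Let $M_n=\max(G_0,\dots,G_n)\ge0$, and let $M'_n$ be the same quantity computed from $Y_1,Y_2,\dots$. Both are integrable, and $M_{n+1}=\max(0,\ g(Y_0)+M'_n)$. By stationarity, $\mathbf 1_AM_n$ and $\mathbf 1_AM'_n$ have the same law. Hence

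$$0\le\mathbb E\big[\mathbf 1_A(M_{n+1}-M_n)\big]=\mathbb E\big[\mathbf 1_A(M_{n+1}-M'_n)\big]=\mathbb E\big[\mathbf 1_A\max(-M'_n,\ g(Y_0))\big].$$

The last integrand is bounded in absolute value by $|g(Y_0)|$, and $M'_n\to\infty$ on $A$. Dominated convergence gives

$$0\le\mathbb E[\mathbf 1_A\,g(Y_0)]=\pi(hg)=\Pr(A)\,\pi(g).$$

If $\pi(g)<0$, this forces $\Pr(A)=0$. $\square$

**Proof of Theorem 4.1.** Fix a $\pi$-integrable $g$. Let $N$ be the set of valid starting samples from which the averages of $g$ fail, with positive probability, to converge to $\pi(g)$. By Lemma B.1 and (C2), Lemma B.2 applies to the sampler's kernel and gives $\pi(N)=0$. Since $p>0$ on $N$, this set is $dt$-null. So almost surely no $X_n$ lies in it.

Finitely many initial terms do not affect the limit of the averages. By the Markov property at time $n$, the averages of $g$ therefore converge to $\pi(g)$ almost surely on the event $\{X_n\in V\}$. By (C1), the union of these events has probability 1.

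Finally take $g=f\circ\mathrm{ret}$, extended by 0 outside $T$. By Corollary A.2, it is $\pi$-integrable and $\pi(g)=[\![P]\!](f)$. $\square$

## C Proof of Proposition 4.2

**(a)** Assume irreducibility. By (2) and the convention of Section 4, only valid samples are accepted after the first iteration. So $X_1$ is retained until a valid sample is accepted. Given $X_1$, every attempt has the same chance of success, and this chance is positive because $V$ can be reached. This proves (C1).

If (C2) failed for $B$, the stationary chain would almost surely never pass from $B$ to its complement. The complement would then be unreachable from $\pi$-almost every point of $B$, a contradiction.

Now suppose that the proposals are positive wherever $\Delta$ is, and let $s\in T$ and $t\in V$. Then $q(s,t)>0$. If $w(s)>0$, then also $q(t,s)>0$, so $\beta>0$ by (2). If $w(s)=0$, then $t$ is accepted by convention. Hence every set of positive $\pi$-measure is reached from $s$ in one step with positive probability.

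**(b)** Taking $g=\mathbf 1_V$ gives (C1). Suppose that (C2) fails for $B$. Then from every $s\in B\cap V$ outside a null set, the next sample lies in $B\cap V$ almost surely. By Lemma B.1 the sampler avoids that null set, so once it enters $B\cap V$ it stays there. The averages of $\mathbf 1_{B\cap V}$ thus tend to 0 or 1 almost surely, whereas $0<\pi(B\cap V)<1$. This contradicts the hypothesis. $\square$
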